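# Equilibria of Fisher Markets with Social Influence via One Explicit Map

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence Fisher market is a market for divisible goods in which a buyer's utility may depend on her neighbors' bundles as well as her own. Zhao, Goktas, and Greenwald identified the competitive equilibria of these markets with the generalized Nash equilibria of a pseudo-game, for utilities that are continuous, concave in the buyer's own bundle, and never saturated. They then obtained existence from the existence theorem for pseudo-games. In this paper, we prove existence in three paragraphs, by applying Brouwer's theorem to an explicit self-map of a box. Each point of the box encodes prices together with an allocation that clears the market, so the proof needs no auctioneer, no correspondences, and no truncated economy. It assumes only continuity, concavity in each buyer's own bundle, and positive budgets; the last condition cannot be dropped. Adding no saturation, we give short proofs of the pseudo-game characterization and, for homogeneous utilities, of the characterization by variational equilibria.

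## 1 Introduction

The existence of prices that balance supply and demand is a founding question of general equilibrium theory. Arrow and Debreu (1954) answered it by turning the market into a pseudo-game, in which traders choose bundles and an auctioneer chooses prices. Their method extends to traders who care about one another's consumption, as in the networked markets of Chen and Teng (2011).

Zhao, Goktas, and Greenwald (2023), henceforth ZGG, applied this method to **influence Fisher markets**. Their main result (Theorem 3 and Corollary 4 of their paper) concerns utilities that are continuous, concave in the buyer's own bundle, and never saturated. It says that competitive equilibria coincide with the generalized Nash equilibria of an auctioneer-buyer pseudo-game, and that they exist.

The difficulty lies in existence. Written out in full, the pseudo-game argument has five steps:

1. Truncate the budget sets, which are unbounded when a price is zero.
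2. Show that the truncated sets vary continuously with prices.
3. Apply Berge's and Kakutani's theorems to the best responses.
4. Remove the truncation.
5. Deduce market clearing from no saturation and the auctioneer's optimality.

ZGG carry out the fifth step and cite a general existence theorem, stated for compact action spaces, for the rest.

We give a proof with none of these steps. The idea is to search only among outcomes that already clear the market. Each buyer submits a request for each good. The price of a good is the amount by which the requests exceed its supply, and an over-requested good is divided proportionally. A request then equals the quantity received plus the money paid for it, so the budgets confine the search to a box. Each buyer revises her request by averaging her bundle with the affordable bundles she prefers to it. At a fixed point there can be no such bundles, since a bundle cannot be an average of strictly better ones.

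This proves existence for positive budgets and continuous utilities that are concave in the buyer's own bundle (Theorem 3). The only tools are Brouwer's theorem, dominated convergence, and Jensen's inequality. ZGG's notation admits zero budgets, but existence is then false (Remark 4).

Next, assuming no saturation, we prove both inclusions of the pseudo-game characterization (Theorem 7), which completes ZGG's main result. For positive budgets and utilities that are also homogeneous, we recover their characterization by variational equilibria, without differentiability or a duality theorem (Theorem 10). We do not reprove their convergence rates. These assume both homogeneity and joint concavity, which together rule out social influence (Proposition 11).

**Related Work** Existence with interdependent preferences is classical (Debreu, 1952; Shafer and Sonnenschein, 1975), so our contribution is the proof. For Fisher markets without influence, it is also known that saturation does not obstruct existence (Garg et al., 2022). For markets with influence, Datar (2025) quotes ZGG's theorem and develops a variational inequality for non-homogeneous utilities. Recent existence proofs in related models still use pseudo-games (Li et al., 2026) or Berge's and Kakutani's theorems (Chaudhury et al., 2026).

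The simplest earlier route we know is that of Geanakoplos (2003), who replaces Kakutani's theorem by Brouwer's by letting traders improve rather than optimize. That route still rests on the continuity of budget sets, adjusts prices by a separate rule, and derives market clearing from Walras' law. Dubey and Geanakoplos (2003) dispense with the auctioneer by deriving equilibrium from Nash's theorem, applied to a trading-post game.

Our map draws on several older ideas. The averaging formula is a continuous analogue of the map of Nash (1951). Comparing a bundle only with better bundles that cost strictly less than the budget is a device of Gale and Mas-Colell (1975). Proportional division is the trading-post rule of Shapley and Shubik (1977); our variant amounts to a reserve price of one that is refunded on each unit bought, which lets it handle free goods. Encoding two complementary quantities in one variable is familiar from normal maps (Robinson, 1992). We are not aware of an earlier proof that combines these ideas as we do.

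## 2 Preliminaries

This section fixes notation and recalls the two models that we relate.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The sets of nonnegative and strictly positive reals are $\mathbb R_+$ and $\mathbb R_{++}$, and $\mathbf 1$ is the all-ones vector. A matrix $X$ has rows $x_i$ and entries $x_{ij}$. All integrals are Lebesgue integrals over $\mathbb R^m_+$. We set $\log t=-\infty$ for $t\le 0$.

### 2.2 Pseudo-games

In a **pseudo-game**, each player $i$ has a payoff $f_i$ and a set of feasible actions that may depend on the others' actions. A **generalized Nash equilibrium (GNE)** is a profile in which each player's action is feasible and maximizes her payoff among her feasible actions.

Suppose that feasibility means membership of the whole profile in one convex set $\mathcal C$. A **variational equilibrium (VE)** is then a profile $a\in\mathcal C$ such that

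$$\sum_i f_i(a_i',a_{-i})\le\sum_i f_i(a)\qquad\text{for all }a'\in\mathcal C .$$

This is the normalized equilibrium of Rosen (1965). For differentiable payoffs that are concave in the player's own action, it is equivalent to the variational inequality that ZGG use in their appendix. (Their Section 2.2 prints the inequality without the sums.)

### 2.3 Fisher Markets with Social Influence

An **influence Fisher market** has $n$ buyers, one unit of each of $m$ divisible goods, and a directed graph on the buyers. Buyer $i$ has a budget $b_i\ge0$ and a real-valued utility $u_i(x_i,x_{N(i)})$. Here $x_i\in\mathbb R^m_+$ is her bundle and $x_{N(i)}$ lists the bundles of her incoming neighbors. Let $B=\sum_i b_i$. Given an allocation $X\in\mathbb R_+^{n\times m}$, we write

$$v_i(y)=u_i(y,x_{N(i)}),\qquad z=\sum_i x_i-\mathbf 1,$$

leaving the dependence on $X$ implicit.

At prices $p\in\mathbb R^m_+$, a bundle $y\in\mathbb R_+^m$ is **affordable** for buyer $i$ if $p\cdot y\le b_i$. A pair $(X,p)$ is a **competitive equilibrium (CE)** if two conditions hold:

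1. *Buyers optimize:* each $x_i$ is affordable and maximizes $v_i$ among affordable bundles.
2. *The market clears:* $z\le 0$ (feasibility) and $p\cdot z=0$ (Walras' law).

## 3 Existence of Competitive Equilibrium via Requests

In this section, we construct a map whose fixed points yield competitive equilibria. The theorems are proved in Appendix B.

**Assumption 1.** Each $u_i$ is continuous in $(x_i,x_{N(i)})$ and concave in $x_i$.

**Definition 2 (Request Map).** Suppose all budgets are positive, and let

$$\mathcal K=\{S\in\mathbb R^{n\times m}: 0\le s_{ij}\le b_i+2\}.$$

A matrix of requests $S\in\mathcal K$ determines prices and an allocation:

$$p_j=\Big(\sum_k s_{kj}-1\Big)^+,\qquad x_{ij}=\frac{s_{ij}}{1+p_j}. \tag{1}$$

Buyer $i$ gives each bundle $y\in\mathbb R_+^m$ the weight

$$w_i(y)=\Big(\min\big\{v_i(y)-v_i(x_i),\ \ b_i-p\cdot y,\ \ e^{-\mathbf 1\cdot y}\big\}\Big)^+, \tag{2}$$

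and forms the revised bundle

$$r_i=\frac{x_i+\int y\,w_i(y)\,dy}{\max\{1,\ p\cdot x_i/b_i\}+\int w_i(y)\,dy}. \tag{3}$$

The **request map** is given by $\Phi(S)_{ij}=(1+p_j)\,r_{ij}$.

A bundle has positive weight exactly when it is strictly better than $x_i$ and costs strictly less than $b_i$. The exponential serves only to bound the integrals. The maximum in (3) scales back a buyer who is overspending. Finally, $\Phi(S)$ lists the requests that would buy the revised bundles at the current prices.

**Theorem 3.** *Every influence Fisher market with positive budgets that satisfies Assumption 1 has a competitive equilibrium. Specifically, $\Phi$ has a fixed point in $\mathcal K$, and (1) turns every fixed point into a CE.*

**Remark 4.** Positive budgets are needed, even for linear utilities without influence. Take two buyers and two goods, with $u_1=x_{11}$, $u_2=x_{22}$, and budgets $(1,0)$. If either price is zero, some buyer has no optimal bundle. If both are positive, nobody buys good 2, so the market does not clear. ZGG's existence statement must therefore be read with positive budgets, as in Datar (2025).

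## 4 Characterization of Competitive Equilibrium via Pseudo-Games

We now turn to ZGG's two pseudo-games. The first has an explicit auctioneer, and the following assumption is ZGG's Assumption 1.

**Assumption 5.** Assumption 1 holds, and each $u_i$ satisfies **no saturation**: for every allocation $X$, some bundle $y$ has $v_i(y)>v_i(x_i)$.

**Definition 6 (Auctioneer-Buyer Pseudo-game).** Each buyer $i$ chooses an affordable bundle $x_i$ and receives $u_i(x_i,x_{N(i)})$. An auctioneer chooses $p\in\mathbb R^m_+$ with $p\cdot\mathbf 1=B$ and receives $p\cdot z$.

**Theorem 7.** *Under Assumption 5, the CE of the market are exactly the GNE of the auctioneer-buyer pseudo-game.*

Theorems 3 and 7 together give ZGG's main result.

**Corollary 8.** *Under Assumption 5 and with positive budgets, the sets of CE and GNE are equal and nonempty.*

The second pseudo-game generalizes the program of Eisenberg and Gale (1959). Call $u_i$ **homogeneous** if $u_i(\lambda x_i,x_{N(i)})=\lambda u_i(x_i,x_{N(i)})$ for all $\lambda\ge0$ and all allocations.

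**Definition 9 (Buyer Pseudo-game).** The buyers choose bundles subject to the shared constraint $z\le0$, and buyer $i$ receives $b_i\log u_i(x_i,x_{N(i)})$. A vector $p\in\mathbb R_+^m$ is a **common multiplier** at a feasible $X$ if $p\cdot z=0$ and each $x_i$ maximizes $b_i\log v_i(a)-p\cdot a$ over $a\in\mathbb R^m_+$.

The conditions on $p$ are the derivative-free form of the buyers' KKT conditions, with the same multiplier for every buyer.

**Theorem 10.** *Suppose that budgets are positive, Assumption 5 holds, and all utilities are homogeneous. Then $X$ is a CE allocation if and only if it is a VE of the buyer pseudo-game. In that case, the common multipliers at $X$ are exactly the prices $p$ for which $(X,p)$ is a CE.*

This is ZGG's Theorem 7. They treat no saturation as a consequence of homogeneity. We list it separately because that implication requires $v_i$ to be positive somewhere, without which the buyer's logarithmic payoff is nowhere finite.

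ZGG's convergence theorems assume in addition that each $u_i$ is jointly concave (their Assumption 8). The next observation shows that those theorems concern only ordinary Fisher markets.

**Proposition 11.** *If $u_i$ is continuous, homogeneous, and jointly concave in $(x_i,x_{N(i)})$ on the nonnegative orthant, then it does not depend on $x_{N(i)}$.*

## 5 Conclusion

We proved that influence Fisher markets have competitive equilibria whenever budgets are positive and utilities are continuous and concave in the buyer's own bundle. The change of variables (1) makes market clearing automatic, and the average (3) replaces demand by an explicit continuous function. One application of Brouwer's theorem then suffices. Under no saturation, the auctioneer-buyer characterization reduces to the fact that buyers spend their budgets. Under homogeneity as well, the variational characterization follows from existence and the inequality $\log t\le t-1$.

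## Appendix A: Preliminaries

Besides dominated convergence, we use two textbook results.

**Brouwer's theorem.** A continuous map from a nonempty compact box in Euclidean space to itself has a fixed point.

**Jensen's inequality.** If $f:\mathbb R^m_+\to\mathbb R$ is continuous and concave, and $\mu$ is a probability density on $\mathbb R^m_+$ with finite mean $\bar y$, then $\int f(y)\mu(y)\,dy\le f(\bar y)$.

## Appendix B: Omitted Proofs

### Proof of Theorem 3

*Every $S$ clears the market.* By (1), $\sum_i x_{ij}=\min\{1,\sum_i s_{ij}\}$. This is at most $1$, and it equals $1$ whenever $p_j>0$. Hence $z\le0$ and $p\cdot z=0$.

*$\Phi$ has a fixed point.* The weight $w_i(y)$ is continuous in $(S,y)$ and lies between $0$ and $e^{-\mathbf 1\cdot y}$. Moreover,

$$\int e^{-\mathbf 1\cdot y}\,dy=\int y_j\,e^{-\mathbf 1\cdot y}\,dy=1,$$

and the denominator in (3) is at least $1$. So $\Phi$ is continuous by dominated convergence, and $0\le r_{ij}\le x_{ij}+1\le2$. Only affordable bundles have positive weight, so the numerator in (3) costs at most $p\cdot x_i+b_i\int w_i$, which is at most $b_i$ times the denominator. Thus $p\cdot r_i\le b_i$, and

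$$0\le\Phi(S)_{ij}=r_{ij}+p_jr_{ij}\le 2+b_i .$$

Therefore $\Phi$ maps $\mathcal K$ to itself, and Brouwer's theorem applies.

*At a fixed point, buyers optimize.* If $\Phi(S)=S$, then $r_i=x_i$ by (1). So $x_i$ is affordable, the maximum in (3) equals $1$, and (3) becomes

$$x_i\int w_i(y)\,dy=\int y\,w_i(y)\,dy .$$

If $\int w_i>0$, then $x_i$ is the mean of the density $w_i/\int w_i$. This density is positive only where $v_i(y)>v_i(x_i)$, which contradicts Jensen's inequality. Hence the continuous nonnegative function $w_i$ vanishes identically. By (2), $v_i(y)\le v_i(x_i)$ whenever $p\cdot y<b_i$. Finally, if $y$ is any affordable bundle and $0<t<1$, then $p\cdot ty<b_i$, so $v_i(ty)\le v_i(x_i)$. Letting $t\to1$ gives $v_i(y)\le v_i(x_i)$. ∎

### Proof of Theorem 7

Both notions require that buyers optimize, so let $(X,p)$ be a pair at which they do. By no saturation, buyer $i$ strictly prefers some $y$ to $x_i$. By concavity, she also strictly prefers $x_i+t(y-x_i)$ for every $t\in(0,1]$, so all these bundles cost more than $b_i$. It follows that $p\ne0$ and, letting $t\to0$, that $p\cdot x_i=b_i$. Summing over buyers gives

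$$p\cdot z=B-p\cdot\mathbf 1. \tag{4}$$

If $(X,p)$ is a CE, then $p\cdot\mathbf 1=B$ by (4), and $q\cdot z\le0=p\cdot z$ for all $q\ge0$. So $p$ is feasible and optimal for the auctioneer.

If $(X,p)$ is a GNE, then $B=p\cdot\mathbf 1>0$, and $p\cdot z=0$ by (4). The auctioneer could put price $B$ on good $j$ and zero on the others, so $Bz_j\le p\cdot z=0$ for every $j$. So the market clears. ∎

### Proof of Theorem 10

Fix a feasible $X$, and let $\mathcal M_X$ be the market without influence that has utilities $v_i$ and the same budgets. By definition, $(X,p)$ is a CE of the original market if and only if it is a CE of $\mathcal M_X$. Likewise, $X$ is a VE if and only if it maximizes $\sum_i b_i\log v_i(a_i)$ over feasible allocations $A$. What remains is essentially the theorem of Eisenberg (1961) for $\mathcal M_X$, which we now derive from Theorem 3.

Let $(Y,p)$ be any CE of $\mathcal M_X$. By the preceding proof, $p\cdot y_i=b_i$ and $p\cdot\mathbf 1=B$. Since $v_i(0)=0$, no saturation provides a bundle of positive utility. A small multiple of it is affordable, so $v_i(y_i)>0$.

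For any bundle $a$ and any $c>p\cdot a$, the bundle $b_ia/c$ is affordable. Homogeneity then gives $v_i(a)/v_i(y_i)\le c/b_i$. Letting $c$ decrease to $p\cdot a$ and using $\log t\le t-1$, we obtain

$$b_i\log\frac{v_i(a)}{v_i(y_i)}\ \le\ b_i\Big(\frac{v_i(a)}{v_i(y_i)}-1\Big)\ \le\ p\cdot a-b_i . \tag{5}$$

Hence every feasible allocation $A$ satisfies

$$\sum_i b_i\log\frac{v_i(a_i)}{v_i(y_i)}\ \le\ p\cdot\sum_i a_i-B\ \le\ 0 . \tag{6}$$

*Allocations.* If $X$ is a CE allocation, then (6) with $Y=X$ shows that it is a VE. Conversely, suppose $X$ is a VE. Take a CE $(Y,p)$ of $\mathcal M_X$ from Theorem 3, and put $A=X$. The left side of (6) is then nonnegative, so equality holds throughout (6), and throughout (5) with $a=x_i$. Since $\log t=t-1$ only at $t=1$, we get $v_i(x_i)=v_i(y_i)$, $p\cdot x_i=b_i$, and $p\cdot z=0$. Thus $(X,p)$ is a CE.

*Multipliers.* If $(X,p)$ is a CE, then (5) with $Y=X$ shows that $p$ is a common multiplier. Conversely, let $p$ be a common multiplier at $X$. Then $v_i(x_i)>0$, since $v_i$ is positive somewhere. Comparing $x_i$ with its multiples shows that $b_i\log t-t\,p\cdot x_i$ is maximized at $t=1$, so $p\cdot x_i=b_i$. Every affordable $a$ therefore satisfies

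$$b_i\log v_i(a)\le b_i\log v_i(x_i)+p\cdot a-b_i\le b_i\log v_i(x_i).$$

So buyers optimize. Since $X$ is feasible and $p\cdot z=0$, the pair $(X,p)$ is a CE. ∎

### Proof of Proposition 11

Let $C$ and $C'$ be two allocations to the neighbors, both with strictly positive entries. For small $t\in(0,1)$, we can write $C=tC'+(1-t)C''$ with $C''\ge0$. Joint concavity and homogeneity give

$$u_i(x_i,C)\ \ge\ t\,u_i(x_i/t,\,C')+(1-t)\,u_i(0,C'')\ =\ u_i(x_i,C').$$

Exchanging $C$ and $C'$ gives equality, and continuity extends it to all nonnegative $C$ and $C'$. ∎
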